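# How Long Must the Examples Be? Checking Sequences Between $n^{3.1-o(1)}$ and $n^{10/3+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much input/output data is needed before the smallest consistent machine is guaranteed to be the intended one. The intended machine is a minimal, strongly connected, deterministic Mealy machine with $n$ states over fixed alphabets. It must be determined, up to its initial state, among all such deterministic machines with at most $n$ states.

With $O(n^2)$ examples, the optimal worst-case total length is known to be $\Theta(n^3)$. For a single example, called a checking sequence, the best published bounds are $\Omega(n^3)$ (Vasilevskii, 1973) and $O(n^4\log n)$ (Yannakakis and Lee, 1995).

We improve both. One example of length $n^{10/3}(\log n)^{O(1)}$ always suffices, and a randomized algorithm constructs it in polynomial time. Conversely, for every $0<\delta<1/10$ there are infinitely many machines, with four input and two output letters, that no sample of total length $n^{3+\delta}$ determines if it has at most $n^{2-7\delta}$ examples. In the worst case, near-optimal total length therefore requires a near-quadratic number of examples.

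## 1 Introduction

In programming by examples, a user describes a function by a few of its values and a synthesizer returns the simplest program that fits. Hamza and Kunčak [7] study this scheme for letter-to-letter transducers, measuring simplicity by the number of states. Besides proving NP-completeness, they test how often the result is the machine that generated the data. They observe that many short examples work better than a few long ones.

This paper treats the worst-case form of that question, in which the user picks the examples as well as possible. Every new example restarts the machine in its initial state. Inside one example there is no such guarantee, even if the intended machine has a reset letter, because a competing machine need not obey that letter. We want to know what these guaranteed restarts are worth.

**Lower bound.** We show that they are worth a polynomial factor. Given a short sample with few examples, we merge some states of the intended machine, which causes errors on a few inputs. Some of the saved states are spent on an approximate copy of the machine, which handles those inputs correctly. The instructions for switching to the copy are stored in existing transitions, so they cost almost no states.

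**Algorithm.** The construction of [15] repeats each of about $n^2$ experiments about $n$ times. We reduce the overhead from $n$ to $n^{1/3}$. The main observation concerns a competitor that represents two states $u,v$ by one state. It then treats experiments from $u$ exactly as it treats experiments from $v$. Thorough testing of a short list of experiments from $v$ thus vouches for the same list from every state that could be confused with $v$. One expensive simulated restart can then serve a whole list.

**Contributions.** We prove:

- a super-cubic lower bound on the total length, valid even with many examples (Sections 4 and 5);
- an upper bound of $\tilde O(n^{10/3})$ for a single example (Sections 6 and 7).

The exact exponent for one example remains open.

## 2 Notation

Alphabets are fixed, and constants may depend on them. Logarithms are binary, and $\tilde O$ hides powers of $\log n$.

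A *Mealy machine* has finitely many states, an initial state, and total deterministic transition and output functions. We write $s\cdot w$ for the state reached from $s$ on the word $w$, and $\lambda(s,w)$ for the output. The word $w$ *separates* $s$ and $t$ if $\lambda(s,w)\ne\lambda(t,w)$.

A *target* is a strongly connected machine $A$ in which any two states can be separated. It has $n$ states, and separating words can be chosen shorter than $n$ [12]. We fix a shortest word $\pi(s,t)$ leading from $s$ to $t$, with $\pi(s,s)$ empty.

A state $q$ of another machine *passes* a set of words $Z$ *for* $s$ if $\lambda(q,z)=\lambda(s,z)$ for all $z\in Z$. We omit "for $s$" when $s$ is clear.

## 3 Complete Samples

An *example* is an input word together with the output of $A$ on it. A *sample* is a finite set of examples, and its *length* is the total length of its inputs. It is *complete* if every consistent Mealy machine with at most $n$ states is isomorphic to $A$, apart from the choice of initial state. A complete sample with one example is a *checking sequence*.

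**Problem 1.** How long must a complete sample with a given number of examples be, in the worst case?

**Theorem 1.** *Let $0<\delta<1/10$. For infinitely many $n$ there is an $n$-state target, with four input and two output letters, that has the following property. Every sample of length at most $n^{3+\delta}$ with at most $n^{2-7\delta}$ examples is consistent with a Mealy machine that has fewer than $n$ states.*

**Theorem 2.** *Over fixed alphabets, every $n$-state target has a checking sequence of length $\tilde O(n^{10/3})$. A randomized polynomial-time algorithm outputs one with probability $1-o(1)$.*

### 3.1 Summary of the Results

| Examples | Published bounds | This paper |
|---|---|---|
| Unrestricted | $\Theta(n^3)$, attained with $O(n^2)$ examples [1, 14] | |
| At most $n^{2-7\delta}$, for $0<\delta<1/10$ | $\Omega(n^3)$ and $O(n^4\log n)$ | more than $n^{3+\delta}$ |
| One | $\Omega(n^3)$ and $O(n^4\log n)$ [14, 15] | $n^{3.1-o(1)}$ and $\tilde O(n^{10/3})$ |

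**Remark 1.** Mealy machines are special cases of the total functional non-deterministic Mealy machines of [7], so Theorem 1 applies directly to that synthesizer. Theorem 2 applies to it if the prefixes of the example are also supplied. Every visited state is then accepting, and functionality makes the visited transitions deterministic on the input.

## 4 Preliminaries for the Lower Bound

Fix $0<\kappa<1/10$, let $k$ be a large power of $4$, and put

$$N=2^k,\qquad \omega=2^{\sqrt k},\qquad K=2^{\lceil\kappa k\rceil},\qquad R=KN^2,$$

$$d=K\omega,\quad F=K^4\omega^7,\quad g=K^5\omega^9,\quad G=dgk,\quad j=\frac{N}{K\omega^2},\quad J=\frac j\omega .$$

Note that $k^{O(1)}=o(\omega)$ and $K^{10}\omega^{20}=o(N)$.

### 4.1 The Target

The input letters are $0,1,\#,\dashv$. A *row* is a word $u=\sigma x$ with $\sigma\in\{0,1\}$ and $x\in\{0,1\}^k$. Put $\beta_u=\sigma x\#x$, $\mathsf c=(0^N\#)^k$ and $k'=k+\log k+1$. The language $\mathcal L$ consists of

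- the words $\mathsf c\,0\,u\,\#^\omega\beta_u$, for all rows $u$;
- the words $\mathsf c\,1\,z\,y\,z'$, where $z,y,z'$ are binary numbers with $k',k,k'$ bits and $z'=z+y$.

The letters $\dashv$ cut an input into *blocks*. The machine $A$ outputs $1$ on a letter $\dashv$ that ends a block in $\mathcal L$, and outputs $0$ everywhere else. Its states are the residuals of $\mathcal L$, and $\dashv$ always leads to the initial state. Hence $A$ is a target, with $N\le n\le N^{1+o(1)}$. The empty residual is the *dead* state.

We use two families of states.

- The *chain* of row $u$ consists of the $\omega+1$ states reached by $\mathsf c0u\#^i$, for $0\le i\le\omega$. Each is reached by only one word without $\dashv$.
- The *location* $z'$ is the residual $\{z'\}$. Among words without $\dashv$, exactly the words $\mathsf c1zy$ with $z+y=z'$ reach it. Its $\#$-transition goes to the dead state.

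Fix a sample of length at most $KN^3$ with at most $N^2/(K^6\omega^{11})$ examples. We will construct a smaller consistent machine. This proves Theorem 1, on choosing $\delta<\kappa<\min(1/10,\,7\delta/6)$.

### 4.2 Fingerprints

Choose primes $q_1,\dots,q_k\in[k^2,2k^2]$. A block is *admitted* if it starts with $0^{\ell_1}\#\cdots0^{\ell_k}\#$, where $\ell_i\equiv N\pmod{q_i}$ for all $i$.

A random such prime divides a given nonzero integer below $N^4$ with probability $O(1/k)$, and $(O(1/k))^k<N^{-5}$. We can therefore choose the primes so that every admitted block of the sample has some $\ell_i=N$. There are then at most $R$ admitted blocks. From now on, *distances* count admitted blocks within one example.

Two kinds of admitted blocks have a *discrepancy*. All fields below have the same lengths as in $\mathcal L$.

- If the block continues with $0\,\sigma x\,\#^\omega\sigma y\#y'$ and then ends, its discrepancy is $(\ell_1-N,\dots,\ell_k-N,\;y-x,\;y'-y)$.
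- If it continues with $1zyz'$ and then ends, its discrepancy is $(\ell_1-N,\dots,\ell_k-N,\;z+y-z')$.

We read these vectors as integers in base $N^5$, with $O(k^2)$ bits. A block is in $\mathcal L$ exactly when it has discrepancy zero. An automaton with $k^{O(1)}\omega Q$ states can check admission and format, and compute the discrepancy modulo $Q$ in a register.

Take primes $P\in[J,2J]$ and $P'\in[J/d,2J/d]$, and a set $\Theta$ of nonzero residues modulo $P$.

- A block is *faulty* if its discrepancy is a nonzero multiple of $P$ or of $P'$.
- A block is a *stopper* if its discrepancy modulo $P$ lies in $\Theta$. Cutting the examples after every stopper gives the *intervals*.
- An admitted block is *unsafe* if a later block of its interval has a discrepancy that is a nonzero multiple of $P$.

**Lemma 1.** *One can choose $P,P',\Theta$ so that there are at most $NK^3\omega^5$ faulty blocks, at most $I=2N^2/(K^6\omega^{11})$ intervals, and at most $X=NK^9\omega^{16}$ unsafe blocks.*

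*Proof.* Choose the primes uniformly, and put each nonzero residue in $\Theta$ independently with probability $\theta=K^{-7}\omega^{-12}$. A fixed nonzero integer with $O(k^2)$ bits is divisible by $P$ with probability at most $\epsilon=k^{O(1)}/J$. For $P'$ the probability is at most $k^{O(1)}d/J$. So we expect $k^{O(1)}Rd/J$ faulty blocks and at most $\theta R$ stoppers.

Fix a block, and list the distinct nonzero discrepancies after it in order of first appearance. Put $t=k/\theta$. One of the first $2t$ is divisible by $P$ with probability at most $2t\epsilon$.

Suppose the list has at least $2t$ entries. If the first $2t$ occupy fewer than $t$ residues, then more than $t$ pairs of them collide. By Markov's inequality this has probability at most $2t\epsilon$. If they occupy at least $t$ nonzero residues, these all miss $\Theta$ with probability at most $e^{-k}$.

The block is thus unsafe with probability $k^{O(1)}/(\theta J)$. The three expectations are $o(NK^3\omega^5)$, $o(I)$ and $o(X)$, so Markov's inequality finishes the proof. ∎

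## 5 The Lower Bound

### 5.1 Pairs and Sites

A *probe* is a word $\mathsf c0u\#^\omega\sigma'y\#y'$, with $\sigma'$ a bit and $y,y'\in\{0,1\}^k$. It has row $u$, *body* $\sigma'y\#y'$ and *column* $y$. It is *hot* if it occurs more than $N/8$ times, or if some occurrence is followed within distance $d$ by a faulty block. There are at most $2NK^4\omega^6$ hot probes.

A *pair* $\{u,v\}$ consists of two rows with different first bits, so there are $N^2$ pairs. Its two *events* are the probes $\mathsf c0u\#^\omega\beta_v$ and $\mathsf c0v\#^\omega\beta_u$. These are exactly the blocks that go wrong if we merge the two chains and accept both bodies.

An admitted block is *crossing* if its first $k$ fields are followed by $0\,\sigma x\,\#^\omega\bar\sigma$, where $\bar\sigma=1-\sigma$. Its *class* is the value of the register modulo $P$ at that point. For blocks starting with $\mathsf c$, the class determines $x\bmod P$. Each class therefore contains at most $K\omega^3$ values of $x$ among those blocks.

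If a crossing block continues with $y\#$, where $y\in\{0,1\}^k$, then $y$ is its column, and the next $\log j$ letters are its *lock*. The lock of a block starting with $\mathsf c1zy\#$ is likewise its next $\log j$ letters. Events are crossing blocks, and the lock of an event is a prefix of its column.

A pair is *eligible* if both of its events satisfy the following conditions.

1. The event occurs at most $K\omega$ times and is not hot.
2. Its row and its column each belong to at most $F$ hot probes.
3. Its class contains at most $NK^2\omega^4$ crossing blocks, and no unsafe one has the same column.
4. At most $N/10$ unsafe blocks have the same lock.

The first two conditions and the first half of the third exclude $O(N^2/\omega)$ pairs. The second half of the third excludes $O(XK\omega^3)$. The fourth excludes at most $10X/N$ locks, hence $O(XK\omega^2)$ pairs. So all but $o(N^2)$ pairs are eligible.

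In each interval, list as $e_1,e_2,\dots$ the first occurrences of events of eligible pairs, and call them *leaders*. An index $s>d$ is a *site* if $e_{s+1}$ is within distance $d$ of $e_s$.

Let $e_s$ have row $u$ and body $\beta$. A pair $\{u,u'\}$ is *hostile* to the site $s$ if the probe with row $u'$ and body $\beta$ is hot, or occurs within distance $d$ before $e_s$. At most $F+d\le2F$ pairs are hostile to a site.

A leader $e_t$ is *regular* if there are at least $t/2$ sites $s\le t-2$ to which its own pair is not hostile. A pair is *good* if it is eligible and all its leaders are regular.

**Lemma 2.** *All but $o(N^2)$ pairs are good.*

*Proof.* If $e_t$ is irregular, one of three things happens.

- We have $t<6(d+2)$. This concerns $O(d)$ leaders per interval.
- More than $t/6$ earlier gaps between consecutive leaders exceed $d$. Then $t$ is below six times the number of such gaps in the interval. This concerns at most $6R/d$ leaders in total.
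- The pair of $e_t$ is hostile to more than $t/6$ earlier sites. For $T<t\le2T$, double counting leaves at most $24F$ such pairs. This concerns $O(Fk)$ leaders per interval.

The total is $O(IFk+R/d)=o(N^2)$. ∎

### 5.2 Tickets

Choose independently and uniformly:

- a perfect matching of the rows into pairs;
- an $\mathbb F_2$-linear map $h$ from the $2k+1$ bits of a body to $\mathbb F_2^{\log G}$;
- an offset $b_p\in\mathbb F_2^{\log G}$ for each matched pair $p$.

The *ticket* of a probe with body $\beta$ and row in $p$ is $h(\beta)+b_p$. We read it as a triple: a *gate* in $\{0,\dots,g-1\}$, a *counter* in $\{1,\dots,d\}$, and an *index* in $\{0,\dots,k-1\}$. Given the matching, tickets are uniform. Two tickets are independent unless the probes have both the same matched pair and the same body.

A probe is *open* if its gate is $0$. Each of its occurrences then *targets* the later block whose distance from it equals the counter. A matched pair is *off* if one of its rows has an open hot probe. A class is *jammed* if more than $N/2$ of its crossing blocks are targeted.

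A site $s$ is a *hit for $i$* if $e_s$ is open, has index $i$, and targets $e_{s+1}$. The hit is *live* if, in addition:

- the matched pair containing the row of $e_s$ is not off;
- no open probe occurs within distance $d$ before $e_s$;
- the class of $e_{s+1}$ is not jammed.

**Lemma 3.** *For some outcome, there is a set $\Pi$ of $j$ matched good pairs such that every leader $e_t$ of a pair in $\Pi$ has, for every index $i$, a live hit $s\le t-2$ for $i$.*

*Proof.* Fix a good pair $p$, one of its leaders $e_t$, and an index $i$. Condition on $p$ being matched. Consider the sites provided by regularity.

Given the matching, these sites are hits pairwise independently, each with probability $1/G$. Indeed, distinct leaders from one row have different bodies, and so do leaders from two matched rows. The number of hits has mean $\mu\ge t/(2G)$. By Chebyshev's inequality, it is at most $\mu/2$ with probability at most $4/\mu$.

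Now condition on one site $s$ being a hit. A hostile pair is matched with probability at most $2F/(N-1)$. If none is, the three ways of failing to be live are bounded as follows.

- Every hot probe in the two relevant rows has a ticket independent of that of $e_s$. The row of $e_s$ has at most $F$ hot probes. Its partner has at most $F$ if it belongs to $p$, and at most $F$ in expectation otherwise. This contributes $2F/g$.
- Since $s>d$, the $d$ admitted blocks before $e_s$ lie in its interval, so none is the same word as $e_s$. The probes among them have tickets independent of that of $e_s$. This contributes $d/g$.
- At most $N/4$ blocks share both matched pair and body with $e_s$, because neither word is hot. The other probes target a given block with total probability at most $1/g$. By Markov's inequality, jamming contributes $4K^2\omega^4/g$.

These bounds sum to at most $\gamma=3/(K\omega^2)$. Hence at least $\mu/2$ hits fail to be live with probability at most $2\gamma$. There is thus no live hit with probability at most $8G/t+2\gamma$.

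Each pair is matched with probability $1/N$. Summing over leaders and indices, the expected number of matched good pairs that fail is at most

$$\frac kN\bigl(O(GIk)+2\gamma R\bigr)=o(N).$$

By Lemma 2, we expect $(1-o(1))N$ matched good pairs, and $j=o(N)$. ∎

Fix this outcome. The pairs of $\Pi$ have at most $2K\omega j=2N/\omega$ leaders.

### 5.3 Marks

For each index $i$ and each unjammed class $\rho$, choose a *root* $z_{i,\rho}=2Ni+x$ with $0\le x<N$. We forbid $x$ if some targeted crossing block of class $\rho$ continues, after $\bar\sigma$, with a word $w$ such that $\mathsf c1z_{i,\rho}w\in\mathcal L$. Each block forbids at most one value. Choose the roots independently and uniformly among the remaining values, of which there are at least $N/2$.

A crossing block of class $\rho$ and column $y$ *reaches* the locations $z_{i,\rho}+y$. A block starting with $\mathsf c1zy\#$ reaches $z+y$. Locations arising from different indices lie in disjoint ranges.

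**Lemma 4.** *One can choose the roots, and mark some locations with one lock each, so that:*

1. *no unsafe block reaches a marked location while carrying its lock;*
2. *every leader of $\Pi$ has a live hit $s$ as in Lemma 3, for some index $i$, such that the location reached by $e_{s+1}$ with index $i$ is marked with the lock of $e_{s+1}$.*

*Proof.* For each leader of $\Pi$ and each $i$, fix one live hit $s$, and call $e_{s+1}$ a *candidate* for $i$. Call it *clean* if its location for $i$ is reached neither by a candidate for $i$ of another class, nor by an unsafe block with the same lock.

An unsafe block of the same class cannot reach this location, by eligibility. Fix all roots except the candidate's own. The candidate is then not clean with probability at most

$$\left(\frac{2N}\omega+\frac N{10}\right)\frac2N<\frac14 .$$

Different indices use independent roots. A leader therefore has no clean candidate with probability at most $4^{-k}$. By a union bound, some choice of roots gives every leader one.

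Mark the locations of the clean candidates with their locks. Clean candidates with the same location have the same class, hence the same column and lock. ∎

### 5.4 The Smaller Machine

We modify $A$ to obtain a machine $B$. At the start of a block, $B$ is in *normal*, *short* or *long* mode. Normal mode is the initial state of $A$. All outputs on letters other than $\dashv$ are $0$.

1. **Merging.** For each $\{u,v\}\in\Pi$, identify the two chains. From the end of the common chain, add $O(k)$ states that accept both $\beta_u$ and $\beta_v$.

2. **Tickets.** Add a shared automaton with $O(kG)$ states that reads the rest of a body and computes the ticket. At $\dashv$ it outputs $0$. If the block was an open probe, it moves to short mode with that counter and index, and otherwise to normal mode.

   Rows whose matched pair is not off enter this automaton in place of the dead state. An unmerged row $\sigma x$ enters it when the body starts with $\bar\sigma$. A merged row enters it at the first bit where the body leaves both accepted bodies. The offset and the bits already read determine the entry state.

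3. **Short mode.** While the counter exceeds $1$, output $1$ on an admitted block exactly when its discrepancy is zero modulo $P'$, and decrease the counter. When the counter is $1$, use $P$ and then return to normal mode, with one exception. If this last block is crossing and has an unjammed class $\rho$, then on $\bar\sigma$ jump to the state of $A$ reached by $\mathsf c1z_{i,\rho}$, where $i$ is the stored index.

4. **Marks.** Redirect the $\#$-transition of each marked location to an automaton that checks its lock. If the lock matches, wait for $\dashv$, output $0$ and enter long mode. Otherwise behave like the dead state. These automata share $O(j)$ states.

5. **Long mode.** Output $1$ on an admitted block exactly when its discrepancy is zero modulo $P$. Return to normal mode after a stopper.

In short and long mode, a block that is not admitted gets output $0$ and changes nothing.

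*Proof of Theorem 1.* Merging saves $j(\omega+1)$ states. The additions number

$$O(jk+kG)+k^{O(1)}\omega\,(P+dP')=k^{O(1)}j=o(j\omega).$$

So $B$ has fewer states than $A$. We check consistency in each mode.

Short mode is entered only after an open probe that is not hot. It therefore meets no faulty block. A jump happens only in a targeted crossing block. It yields the correct output $0$, by the choice of roots.

Long mode is entered only after a block that reaches a marked location with its lock. That block has no discrepancy, so it is not a stopper. By Lemma 4 it is not unsafe. Hence $B$ is correct until the interval ends, and long mode ends there too.

Normal mode is correct except on events of $\Pi$. We show by induction along each example that these events are read in long mode. Given such an event, take its leader and the live hit $s$ from Lemma 4.

If $B$ is in long mode at $e_s$, it stays there for the rest of the interval. It cannot be in short mode, because no open probe lies within distance $d$ before $e_s$. If it is in normal mode, then by induction $e_s$ is not an event of $\Pi$. So $B$ computes the ticket and enters short mode. It jumps while reading $e_{s+1}$, reaches the marked location, matches the lock, and enters long mode. In every case, the event is read in long mode. ∎

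## 6 Preliminaries for the Construction

The parameters of Sections 4 and 5 are no longer in use. Let $A$ be any target, with $n$ large. A *competitor* is a Mealy machine $B$ with at most $n$ states, together with a starting state. There are $n^{O(n)}$ competitors. A competitor *survives* a word if it produces the same output as $A$.

### 6.1 Separating Words

**Lemma 5.** *The states can be ordered so that each state $s$ has a set $W_s$ of at most $\log n$ words, shorter than $n$, that separates it from every later state.*

*Proof.* Start with the states not yet listed. Repeatedly apply a word separating two of the remaining states, and keep a smallest output class. After at most $\log n$ words one state remains. List it next. ∎

Let $o$ be the first state, and let $W=\bigcup_sW_s$. Write $W_s=\{w_{s,c}:1\le c\le\lceil\log n\rceil\}$, padding with the empty word.

The next lemma makes experiments from $u$ coincide with experiments from $v$ until the two states are separated.

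**Lemma 6.** *Let $C$ be a nonempty set of at most $g$ states. One can construct*

- *for each $v\in C$, a set $\mathcal W(C,v)$ of $\tilde O(g)$ words of total length $\tilde O(gn)$;*
- *for each state $u$, $\lceil\log n\rceil$ lists of words, called scripts, each with $O(g)$ words and total length $O(gn)$,*

*with the following property. Whenever $v\in C$ and $u$ is later than $v$, some script $y_1,y_2,\dots$ of $u$ has an index $i$ such that:*

1. *for $l<i$, we have $y_l\in\mathcal W(C,v)$ and $u\cdot y_l=v\cdot y_l=o$;*
2. *some common prefix of $y_i$ and of a word in $\mathcal W(C,v)$ separates $u$ and $v$.*

*Proof.* For a state $u$, start with $X=C$. While $|X|\ge2$, produce a word $x$ as follows.

Begin with the empty word. As long as $X\cdot x$ has at least two states, append a word separating two of them. Then, if $X$ is nonempty, append the path from the single state of $X\cdot x$ to $o$. After every extension, delete from $X$ the states whose output on $x$ differs from that of $u$. All choices are fixed functions of $X$ and $x$.

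Every separating extension deletes a state, and every word uses at least one such extension. We obtain at most $g$ words $x_1,x_2,\dots$, of total length at most $2gn$.

When $u=v\in C$, the state $v$ is never deleted, and $v\cdot x_l=o$ for all $l$. Let $\mathcal W(C,v)$ consist of these words $x_l$, the words $x_lw$ for $w\in W_o$, and the words of $W_v$.

Script number $c$ of $u$ lists its words $x_l$ in order. At the first $l$ with $u\cdot x_l\ne o$, it lists $x_lw_{o,c}$ instead and stops. If there is no such $l$ and the final set is $X=\{v\}$, it ends with $w_{v,c}$.

Now let $v\in C$ and let $u$ be later. The runs of the procedure for $u$ and for $v$ coincide until $v$ is deleted. Let $i$ be the first index at which $v$ is deleted or $u\cdot x_i\ne o$.

- If $v$ is deleted, the word built at that moment is the required prefix.
- Otherwise $v\cdot x_i=o\ne u\cdot x_i$, so $x_iw_{o,c}$ separates $u$ and $v$ for some $c$.
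- If there is no such index, the final set is $\{v\}$, and some $w_{v,c}$ separates them. ∎

### 6.2 Checkpoints

A *frame* consists of $M$ states, called *checkpoints*, split into $h$ groups of size $b=M/h$, together with the following data.

- Each group $\tau$ has a *tour* $t_\tau$. This is a word of length $O(n)$ whose path from $o$ visits all checkpoints of the group. We write $t_x$ for its shortest prefix reaching $x$.
- Each checkpoint $x$ has a set $Z_x$ of at most $d$ words, shorter than $n$, that separates $x$ from every other state. Any two checkpoints $x,x'$ are separated by a word in $Z_x\cap Z_{x'}$.

For each state $s$, form $Y_s$ by taking, for every checkpoint $x\ne s$, one word of $Z_x$ that separates $s$ and $x$.

**Lemma 7.** *For every power of two $J\le n^{2/3}/16$, there is a frame with $M=8J$, $d\ge M$, and*

$$\frac dh+\frac{dh}J+\frac{d^2}n+\frac{Mbd^2}{n^2}=\tilde O(n^{1/3}).$$

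*Proof.* The condition on $Z_x\cap Z_{x'}$ costs at most $M$ extra words per checkpoint. By Lemma 5, each of the first $M$ states is separated from all others by $M+\log n$ words.

If $J\le n^{1/3}$, take these states, with $h=M$ and $d=O(M+\log n)$.

Otherwise take $h$ and $b$ within a factor $\sqrt2$ of $\sqrt M$. If the diameter of $A$ is at most $n^{2/3}$, use the first $M$ states again. A tour through $b\le n^{1/3}$ of them has length $O(n)$.

If the diameter is larger, let $L=\max(M,\lceil\sqrt n\rceil)$ and take $2L$ states on one shortest path. Fewer than $2L$ words separate them pairwise. Every other state agrees on these words with at most one of them. So at least $L$ of them are separated from all other states by $2L+n/L$ words. Use $M$ of these, and let every tour follow the path.

In both subcases $d=O(J+\sqrt n)$, and the estimate follows from $n^{1/3}<J\le n^{2/3}$. ∎

A checkpoint $x$ is *reliable* for $B$ if at most one state of $B$ passes $Z_x$. That state, if it exists, is denoted $q_x$.

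We say that $B$ has *defect at most $J$* for a frame if there is an injective map $\phi$, from all but at most $J$ states of $A$ to states of $B$, such that $\phi(s)$ passes $Y_s$ for $s$.

In that case **at most $J$ checkpoints are unreliable**. Indeed, $\phi(s)$ fails $Z_x$ for every $x\ne s$. At most $J$ states of $B$ lie outside the image of $\phi$, and each of them passes $Z_x$ for at most one $x$.

### 6.3 Rounds

For a checkpoint $x$ and a word $w$, define the *loop*

$$\langle w\rangle_x=w\,\pi(x\cdot w,o)\,t_x ,$$

which leads from $x$ to $x$. The loops $\langle z\rangle_x$ with $z\in Z_x$ are the *checks* at $x$.

Our words consist of fixed pieces and of independently chosen random *rounds*. A round is *exposed* for $B$ if, given everything before it, it reveals a wrong output with probability at least $1/(4d)$.

**Lemma 8.** *For a suitable $F=O(dn\log n)$, with probability $1-n^{-3}$ every surviving competitor has fewer than $F$ exposed rounds.*

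*Proof.* A fixed competitor survives $F$ exposed rounds with probability at most $e^{-F/(4d)}$. Take a union bound. ∎

A round starting at checkpoint $x$ is *flagged* if $B$ starts it in a state that fails $Z_x$.

Let $E$ be a list of $N\le n^{O(1)}$ loops at $x$ that includes all checks. A *phase* is a sequence of $T$ rounds. Each round is, with equal probabilities, a uniform check or a uniform entry of $E$. Flagged rounds of a phase are exposed.

**Lemma 9.** *Let $T\ge C_0dN\log n$, for a large constant $C_0$. With probability $1-n^{-3}$, the following holds for every surviving competitor for which $x$ is reliable. Either at least $T/(352d)$ rounds are flagged, or $q_x$ exists and every loop of $E$, applied to $q_x$, gives the correct output and returns to $q_x$.*

*Proof.* Fix a nonempty set $D$ of loops from $E$, and a map $f$ from $D$ to the checks. Call a round *forced* if the first round at or after it with a loop $e\in D$ exists and is immediately followed by $f(e)$.

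Let $\mu\ge|D|/(2N)$ be the probability that a round lies in $D$, and put $\ell=\lfloor1/\mu\rfloor$. Split the phase into at least $T/(4\ell)$ windows of $\ell+1$ rounds.

Call a window *successful* if its first loop $e\in D$ has position in $[\ell/2,\ell]$ and is followed by $f(e)$. Windows succeed independently, with probability at least

$$\frac\ell2\,(1-\mu)^{\ell-1}\,\frac{\mu}{2d}\ \ge\ \frac1{22d}.$$

By Chernoff's bound, at least $T/(176\ell d)$ windows succeed, except with probability $\exp(-\Omega(T|D|/(dN)))$. Each successful window contains at least $\ell/2$ forced rounds.

There are at most $(Nd)^{|D|}$ choices of $(D,f)$ of each size. So with probability $1-n^{-3}$, every choice has at least $T/(352d)$ forced rounds.

Now consider $B$. If $q_x$ does not exist, every round is flagged. Otherwise let $D$ consist of the loops on which $q_x$ gives a wrong output or does not return, and suppose $D\ne\emptyset$. If $e\in D$ does not return, let $f(e)$ be a check failed by $q_x\cdot e$. Define $f$ arbitrarily elsewhere.

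If a forced round started in $q_x$, then $B$ would stay in $q_x$ until the next $e\in D$, and would fail on $e$ or on $f(e)$. So every forced round is flagged. ∎

## 7 Algorithm for Constructing the Example

The algorithm first brings the defect down to about $n^{2/3}$, then halves it repeatedly, and finally verifies the transitions. Consecutive parts of the word are joined by shortest paths.

### 7.1 Halving the Defect

**Lemma 10.** *Take the frame of Lemma 7 for $J$, and a second frame with sets $Y'_s$ of size $O(J)$. There is a random word of expected length $\tilde O(n^{10/3})$ that has the following property with probability $1-O(1/n)$. Every surviving competitor with defect at most $J$ for the first frame has defect at most $J/2$ for the second.*

*Proof.* **Assigning checkpoints.** Each state $s$ picks a set $\Gamma(s)$ by drawing $r=32+3\lceil\log n\rceil$ independent uniform checkpoints. With probability $1-n^{-2}$:

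> $(*)$ For every set $U$ of at most $M/2$ checkpoints, at most $J/4$ states have $\Gamma(s)\subseteq U$.

Indeed, with $a=\lfloor J/4\rfloor+1$, the failure probability is at most $2^Mn^a2^{-ra}\le n^{-2}$.

Let $C_\tau$ be the set of states that picked a checkpoint of group $\tau$. By Chernoff's bound, all these sets have size at most $g=O(nr/h)$, except with negligible probability. Apply Lemma 6 to each nonempty $C_\tau$. Take $F$ from Lemma 8.

**The word.** It has three parts.

**(a)** For each checkpoint $x$, in group $\tau$, run a phase with the loops $\langle w\rangle_x$ for the following words $w$:

- the words of $Z_x$;
- for each later checkpoint $x'$ of the tour, the part of the tour from $x$ to $x'$ followed by a word of $Z_{x'}$;
- the words $\pi(x,v)w'$, where $x\in\Gamma(v)$ and $w'\in\mathcal W(C_\tau,v)\cup Y'_v$.

Pad this list with checks until its average loop length is $O(n)$. If it then has $N_x$ entries, use $\lceil C_0dN_x\log n+352dF/J\rceil$ rounds.

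**(b)** For each state $u$, each $y\in\Gamma(u)$ and each group $\tau$, run $\lceil4F/J\rceil$ rounds that start at $o$. With probability $1/2$, a round follows the tour to a uniform checkpoint $x'$ of $\tau$ and applies a uniform word of $Z_{x'}$. Otherwise it follows the whole tour, takes the path $\pi(o\cdot t_\tau,y)$, and applies a uniform word of $Z_y$. It then returns to $o$.

**(c)** For each triple $(u,y,\tau)$ as in (b), and each script of $u$ for $C_\tau$, run $\lceil4F/J\rceil$ uniform checks at $y$. Then, for each word $w$ of the script in order, apply

$$\pi(y,u)\;w\;\pi(u\cdot w,o)\;t_\tau\;\pi(o\cdot t_\tau,y).$$

**Length.** We have $\sum_xN_x=\tilde O(ng+nM+Mbd)$. The expected total length is therefore

$$\tilde O\Bigl(n\bigl[d(ng+nM+Mbd)+dF+nh(F/J+g)\bigr]\Bigr).$$

Since $g=\tilde O(n/h)$, $F=\tilde O(dn)$ and $M\le d$, Lemma 7 bounds this by $\tilde O(n^{10/3})$.

**Good checkpoints.** Assume $(*)$, Lemma 8 for the whole word, and Lemma 9 for every phase. Let $B$ survive and have defect at most $J$.

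Call a checkpoint *good* if it is reliable and its phase has fewer than $F/J$ flagged rounds. By Lemma 8, at most $2J$ checkpoints are not good. By Lemma 9, at a good checkpoint $x$ the state $q_x$ exists, and all loops of the phase are correct from $q_x$ and return to it.

In particular, the tour takes $q_x$ to $q_{x'}$ at every later good checkpoint $x'$ of its group. So all runs along $t_\tau$ that are in state $q_x$ at some good checkpoint $x$ of $\tau$ end in one and the same state. Call it $e_\tau$.

Call a good checkpoint *usable* if more than half of its group is good. At most $4J=M/2$ checkpoints are not usable. By $(*)$, all but at most $J/4$ states $s$ have a usable checkpoint $x(s)\in\Gamma(s)$. For these states define

$$\psi(s)=q_{x(s)}\cdot\pi(x(s),s).$$

By part (a), $\psi(s)$ passes $Y'_s$. It also passes $\mathcal W(C_\tau,s)$, where $\tau$ is the group of $x(s)$.

**Collisions are expensive.** Suppose $v$ is not last in its fibre of $\psi$, and let $u$ be the next state of that fibre. Put $x=x(v)$ and $y=x(u)$, and let $\tau$ be the group of $x$. We claim that the pieces of (b) and (c) belonging to $(u,y,\tau)$ contain at least $4F/J$ exposed rounds. Let

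$$q'=e_\tau\cdot\pi(o\cdot t_\tau,y).$$

*Case $q'\ne q_y$.* Consider any round of (b), and the run of $B$ along the full tour from the state in which the round starts. If this run is in $q_{x'}$ at some good checkpoint $x'$, it arrives at $y$ in $q'$, which fails $Z_y$. Otherwise it fails $Z_{x'}$ at every good checkpoint $x'$, and these form more than half of the group. Either way the round is exposed.

*Case $q'=q_y$.* Take the script and the index $i$ that Lemma 6 gives for $u$ and $v$. Suppose one of the checks preceding this script starts in $q_y$. Checks return $q_y$ to itself, so the script starts in $q_y$.

From $q_y$, the path $\pi(y,u)$ leads to $\psi(u)=\psi(v)$. Each script word $w$ before index $i$ belongs to $\mathcal W(C_\tau,v)$ and takes both $u$ and $v$ to $o$. By part (a), the word $wt_x$ takes $\psi(v)$ to $q_x$. The tour therefore ends in $e_\tau$, and $B$ comes back to $q'=q_y$.

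So the script word at index $i$ is also applied to $\psi(v)$. On its separating prefix, $B$ gives the output of $v$, whereas $A$ gives that of $u$. This contradicts survival. Hence all the preceding checks are flagged, and thus exposed. This proves the claim.

**Conclusion.** Different states $v$ have different successors $u$ in their fibres, so they account for different rounds. By Lemma 8, fewer than $J/4$ states are not last in their fibre. The restriction of $\psi$ to the last states of the fibres is injective and omits at most $J/2$ states. ∎

### 7.2 The Complete Example

*Proof of Theorem 2.* Let $J_0$ be the largest power of two that is at most $n^{2/3}/16$. Use the frames of Lemma 7 for $J=J_0,J_0/2,\dots,1$. End with the frame whose only checkpoint is $o$, with an empty tour and $Z_o=W_o$.

*First part.* Repeatedly pick a uniform state $s$, move to it, and apply a uniform word of $W\cup Y_s$, where $Y_s$ belongs to the first frame.

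Suppose that for more than $J_0$ states $s$, no state of $B$ passes $W\cup Y_s$ for $s$. Each round then detects $B$ with probability $\Omega(J_0/(n^2\log n))$. After $\tilde O(n^3/J_0)$ rounds, a union bound eliminates all such competitors, with high probability.

The set $W$ separates all states of $A$, so every survivor has defect at most $J_0$. This part has length $\tilde O(n^{10/3})$.

*Second part.* Apply Lemma 10 for $J=J_0,J_0/2,\dots,1$. Every survivor now has defect zero for the final frame, so $o$ is reliable.

*Third part.* Run one phase at $o$. Its list contains the checks and the loops for the words $\pi(o,s)w$ and $\pi(o,s)aw$, for all states $s$, letters $a$ and words $w\in W$. Here $d=O(\log n)$, so $\tilde O(n^2)$ rounds suffice both to apply Lemma 9 and to make $T/(352d)\ge F$. By Lemmas 8 and 9, all these loops are correct from $q_o$.

Put $\psi(s)=q_o\cdot\pi(o,s)$. This state passes $W$ for $s$. Thus $\psi$ is injective, and hence a bijection onto the states of $B$. On each letter $a$, the state $\psi(s)$ gives the correct output and moves to a state that passes $W$ for $s\cdot a$. That state must be $\psi(s\cdot a)$. Therefore $\psi$ is an isomorphism.

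The total failure probability is $o(1)$, and the expected length is $\tilde O(n^{10/3})$. Exceeding the expected length by a factor $\log n$ also has probability $o(1)$. All the words used can be computed in polynomial time. ∎

## 8 Related Work

Gold [5] proved that finding a smallest consistent Mealy machine is NP-hard. Hamza and Kunčak [7] proved hardness for total functional machines, even from one example. Dumitru, Yoshinaka and Shinohara [4] treat a single binary run of a deterministic machine. These results concern the cost of finding the machine, whereas ours concern the data needed to determine it. Our lower bound is a worst-case counterpart of the experiments in [7], which use random examples and small machines.

Checking experiments go back to Moore [12] and Hennie [8]; see [11] for a survey. Vasilevskii [14] and Chow [1] gave cubic complete samples with restarts, and [14] proves the matching lower bound. Shorter checking sequences have been studied extensively for machines with a distinguishing sequence, for instance in [9]. Theorem 2 makes no such assumption.

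The closest work is that of Yannakakis and Lee [15], who obtained length $O(pn^4\log n)$ for $p$ input letters. From them we take the idea of choosing at random between verifying a state and running an experiment, followed by a union bound over competitors. To our knowledge, no better general upper bound, and no super-cubic lower bound, has been published.

Lemma 5 is the halving bound for recursive teaching [3]. The counting argument in Lemma 7 is due to Kushilevitz, Linial, Rabinovich and Saks [10]. The procedure in Lemma 6 is a form of adaptive homing [11], and homing was used in place of restarts by Rivest and Schapire [13]. Our fingerprints follow Karp and Rabin [6], and the tickets use the linear hashing of Carter and Wegman [2].

## 9 Conclusions

Over fixed alphabets, a strongly connected Mealy machine can always be specified, up to its initial state, by one example of length $\tilde O(n^{10/3})$. For some machines with four input letters, one example must have length $n^{3.1-o(1)}$. Moreover, no polynomial saving on the $O(n^2)$ examples of the classical construction is compatible with total length $n^{3+o(1)}$ in the worst case.

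We have not determined the exact exponent for one example, or the exact trade-off between the number of examples and their length. We also leave open whether the example of Theorem 2 can be constructed deterministically in polynomial time.
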